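# Concurrent Reinforcement Learning with Aggregated States Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tabular environment, a large team of agents can learn in a number of episodes that does not depend on the number of states. We show that this fails under the simplest form of value function approximation, a partition into $\Gamma$ aggregated states on which the optimal action values are exactly constant. We construct environments with two actions and horizon $H$ in which, under any algorithm, no agent receives any reward for $H\Gamma^{1-o(1)}$ episodes, although an optimal policy earns at least $H/2$ in each. The $N$ agents may share all data after every step, and the bound holds whenever $\ln(H\Gamma N)\le\min\{H,\Gamma\}^{o(1)}$. It is tight up to the factor $\Gamma^{o(1)}$. The per-agent regret of a large team therefore levels off at $H^2\Gamma^{1-o(1)}$ rather than decaying as $1/\sqrt N$. We prove a similar lower bound for the infinite-horizon case. We also show that resets to visited states remove the obstruction: with them, the duration of $H$ episodes suffices.

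## 1 Introduction

Reinforcement learning (RL) studies how to act well in an unknown environment by learning from experience. Experience takes time to gather, and two remedies are standard. One is to generalize, by estimating a value function with far fewer parameters than there are states. The other is to run many agents at once and pool their observations, which is known as concurrent RL (Silver et al., 2013).

Each remedy is known to work alone. If the optimal action values are constant on each of $\Gamma$ known blocks of state-action pairs, a single agent learns in $\tilde O(H^3\Gamma)$ episodes, however many states there are (Dong et al., 2019). In tabular problems, roughly $H$ rounds of parallel data collection suffice (Zhang et al., 2022), so enough agents remove the number of states from the learning time.

Chen et al. (2025) set out to combine the two. They state that a concurrent form of randomized least-squares value iteration (RLSVI) with aggregated states has per-agent regret of order $1/\sqrt N$. Behind this statement lies a basic question: *can enough well-coordinated agents remove $\Gamma$ from the learning time?* We prove that they cannot, under any algorithm.

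**Our Contributions.**

- Any team needs $H\Gamma^{1-o(1)}$ episodes before it sees its first reward (Theorem 2). This holds with two actions, no aggregation error, unrestricted communication and superpolynomially many agents. A simple algorithm shows that the exponents of $H$ and $\Gamma$ are optimal (Corollary 4).
- If agents can be reset to states that the team has already visited, the learning time drops to that of $H$ episodes, using $\tilde O(H^4\Gamma)$ agents (Theorem 5).
- In the infinite-horizon case with reward averaging time $\tau$, any team needs $\tau\Gamma^{1-o(1)}$ steps (Theorem 7).

**Related Work.** Guo and Brunskill (2015) proved speedups for concurrent RL in tabular problems. Dimakopoulou and Van Roy (2018) argued that agents must diversify their exploration, and Chen et al. (2022) analyzed concurrent Thompson sampling. Our lower bounds cover every such coordination scheme. The aggregation we study is the $Q^*$-irrelevance abstraction of Li et al. (2006). Single-agent guarantees for it are due to Jiang et al. (2017) and Dong et al. (2019, 2022).

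The closest lower bounds concern batched RL. Huang et al. (2022) show that linear MDPs of dimension $d$ need $\Omega(dH)$ rounds if all agents must follow one deterministic policy per round. That obstruction disappears when agents diversify: under a reachability condition, $O(H)$ rounds then suffice. For unrestricted policies, the lower bounds we know of are $\tilde\Omega(H)$ (Huang et al., 2022; Zhang et al., 2022) and, in a discounted query model with infinitely many actions, $\Omega(\log\log d)$ (Johnson et al., 2024). Appendix A compares these results with ours.

Hiding a sequence of secrets, each accessible only through the previous one, is the classical way to bound parallel computation (Karp et al., 1988; Nemirovski, 1994; Balkanski and Singer, 2018). We also borrow two devices from the RL lower bounds of Weisz et al. (2021, 2022): a test for closeness to a hidden vector, and informative events of exponentially small probability. The new ingredient is a recursive system of random audits, which fits nearly $\Gamma$ secrets into a polylogarithmic horizon while keeping the aggregation exact.

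Section 2 sets up the finite-horizon problem, and Section 3 gives the construction and the bounds. Sections 4 and 5 treat the infinite horizon. Algorithms and proofs are in the appendices.

## 2 Finite-Horizon Concurrent Learning

A finite-horizon Markov decision process (MDP) has finite sets of states $\mathcal S$ and actions $\mathcal A$, an initial state $s_1$, rewards $r(s,a)\in[0,1]$, and transition kernels $P_h$ for periods $h\in[H]=\{1,\dots,H\}$. Its optimal values satisfy $V^*_{H+1}=0$ and

$$Q_h^*(s,a)=r(s,a)+P_hV^*_{h+1}(s,a),\qquad V_h^*(s)=\max_aQ_h^*(s,a).$$

There are $N$ agents, each in its own copy of the MDP. They play $K$ episodes in lockstep, starting each from $s_1$. At every step, a *concurrent algorithm* chooses the actions of all $N$ agents. It may be randomized and may use all earlier observations of all agents, including those from the current episode. Given the states and actions, the agents' transitions are independent.

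**Regret under the Finite-Horizon Case.** Let $r^p_{k,h}$ be the reward of agent $p$ in period $h$ of episode $k$. We define

$$\mathrm{Regret}(M,K,N)=\mathbb E\sum_{k=1}^K\sum_{p=1}^N\Big(V_1^*(s_1)-\sum_{h=1}^Hr^p_{k,h}\Big).$$

When policies are fixed at the start of each episode, this is the expectation of the regret in Chen et al. (2025).

### 2.1 Aggregated-State Representations

**Definition 1.** Maps $\phi_h:\mathcal S\times\mathcal A\to[\Gamma]$ form an *$\epsilon$-error aggregation* if $|Q_h^*(s,a)-Q_h^*(s',a')|\le\epsilon$ whenever $\phi_h(s,a)=\phi_h(s',a')$. The aggregation is *exact* if $\epsilon=0$.

The algorithm knows $\mathcal S,\mathcal A,r,\phi$ and $\epsilon$, and it observes the full state. Only the transitions are unknown.

## 3 Finite-Horizon Construction and Regret Bounds

We want a long sequence of locks, each of which can be studied only after the previous one is open. There are two difficulties.

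First, an episode has room for at most $H$ locks, so informed agents must be able to skip ahead. We arrange the locks in a tree, and let an agent skip a subtree by typing the key of its root.

Second, a small aggregation cannot record what has been typed, so $Q^*$ must not depend on whether an attempt succeeds. An agent could then fail on purpose until time runs out, when the environment must pay the value it owes and thereby reveal it. We prevent this by auditing single bits at random. Repeated failure requires many false bits, and the audits catch them.

**The Maze.** Fix integers $b\ge2$, $D\ge1$ and $L\ge8D$, and put

$$\rho=\frac1{4(b+1)L},\qquad m=16(b+1)L^2,\qquad n=b+b^2+\dots+b^D.\tag{1}$$

The $n$ *nodes* are the sequences $v\in[b]^d$ with depth $1\le d\le D$. Nodes of depth $D$ are leaves. Any other node $v$ has children $(v,1),\dots,(v,b)$. Every node has a secret *key* $\kappa_v\in\{0,1\}^L$. A *claim on $v$* is a pair $(i,a)\in[L]\times\{0,1\}$, and it is *true* if $\kappa_v(i)=a$.

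A *live state* is a triple $(v,c,w)$, where:

- $v$ is a node, of depth $d$ say;
- $c$ is a stack of $d-1$ claims, one on each proper ancestor of $v$, with the claim on the parent on top;
- $w$ is a binary word of length less than $L$.

There are also two absorbing states, $\top$ and $\bot$. The *entrance* is the live state at node $(1)$ with empty stack and empty word.

In a live state, the action $a\in\{0,1\}$ makes the claim $(|w|+1,a)$ on $v$. With probability $\rho$ the claim is *audited*. The word is then erased, and one of two rules applies.

- **(A1)** If $v$ is not a leaf, the claim is pushed on the stack and the agent moves to $(v,1)$.
- **(A2)** If $v$ is a leaf, the claim is *checked*. The agent stays at $v$ if it is true and moves to $\bot$ otherwise.

With probability $1-\rho$ there is no audit, and $a$ is appended to $w$. If the word now has length $L$, it is *submitted* and erased. If it differs from $\kappa_v$ in more than $L/4$ places, the agent stays at $v$. Otherwise the agent *passes* $v$, and one of three rules applies.

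- **(P1)** If the last coordinate of $v$ is less than $b$, the agent moves to the next sibling of $v$.
- **(P2)** If $v=(u,b)$ for a node $u$, the top claim, which is on $u$, is popped and *checked*. The agent moves to $u$ if it is true and to $\bot$ otherwise.
- **(P3)** If $v=(b)$, the agent moves to $\top$.

A maze state is *sound* if it is $\top$, or if it is live and all its stacked claims are true.

**The Environment.** Fix $J\ge1$ with $Jm\le H/2$, and take $J$ mazes with separate keys. Let $\kappa$ denote all $Jn$ keys. The MDP $M_\kappa(H,J)$ has the maze states and one more absorbing state $\star$. The reward is $1$ at $\star$ and $0$ elsewhere. The initial state is the entrance.

Periods $(j-1)m+1,\dots,jm$ form *window $j$*, during which transitions follow maze $j$. In the last period of the window, the outcome $x$ of the maze step is replaced as follows:

- if $x$ is not sound, the next state is $\bot$;
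- if $x$ is sound, the next state is the entrance when $j<J$, and $\star$ when $j=J$.

If this outcome $x$ is live, we say that the agent *times out*. After period $Jm$, every state is absorbing.

The aggregation forgets the content of the word:

$$\phi_h((v,c,w),a)=(v,c,|w|,a),\qquad \phi_h(s,a)=(s,a)\ \text{ for }s\in\{\top,\bot,\star\}.\tag{2}$$

It does not depend on $\kappa$, so it reveals nothing about the keys.

### 3.1 Worst-case Regret Bounds

For $\delta\in(0,1)$ and integers $H,\Gamma\ge2$ and $N\ge1$, set

$$L=\lceil30\ln(H\Gamma N)\rceil,\qquad\Lambda=(2L)^{8/\delta}.\tag{3}$$

For fixed $\delta$, the factor $\Lambda$ is polylogarithmic.

**Theorem 2 (Finite-horizon lower bound).** *Suppose $\min\{H,\Gamma^{1-\delta}\}\ge\Lambda$, and let $K_0=\lfloor H\Gamma^{1-\delta}/\Lambda\rfloor$. For every $K$ and every concurrent algorithm, there is an MDP $M$ with two actions and an exact aggregation into at most $\Gamma$ aggregated states such that:*

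1. *$V_1^*(s_1)\ge H/2$;*
2. *with probability at least $0.99$, no agent receives any reward in the first $\min\{K,K_0\}$ episodes;*
3. *$\mathrm{Regret}(M,K,N)\ge0.49\,HN\min\{K,K_0\}$.*

To see how little concurrency helps, fix $\delta\le1/2$ and take $H=\lceil\Gamma^\delta\rceil$ with $\Gamma$ large. A single agent can earn half of the optimal reward within $\tilde O(\Gamma^{1+3\delta})$ episodes (Dong et al., 2019). By Theorem 2, a team of $\lfloor\exp(\Gamma^{\delta^2/9})\rfloor$ agents still needs $\lfloor\Gamma^{1-\delta}\rfloor$ episodes.

The next bound is a routine argument in the style of delayed Q-learning (Strehl et al., 2006). We include it to show that Theorem 2 is tight.

**Proposition 3.** *For every MDP with an $\epsilon$-error aggregation, Algorithm 1 satisfies*

$$\mathrm{Regret}(M,K,N)\le H^2\Gamma N+\epsilon HKN+KH^2\sqrt{\Gamma N\ln(H\Gamma KN)}+1.$$

**Corollary 4.** *Suppose that $\min\{H,\Gamma\}\to\infty$ with $\ln(H\Gamma N)\le\min\{H,\Gamma\}^{o(1)}$, and that $N\ge K^2\ln(H\Gamma KN)$. Then the minimax per-agent regret $\mathcal R$ over MDPs with an exact aggregation satisfies*

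$$0.49\,H\min\{K,H\Gamma^{1-o(1)}\}\le\mathcal R\le3H\min\{K,H\Gamma\}.$$

**Comparison with the Bounds of Chen et al. (2025).** For $\epsilon=0$, that paper states regret bounds of $\tilde O(H^{5/2}\Gamma\sqrt{KN})$ and $\tilde O(KH^{5/2}\Gamma\sqrt N)$. No algorithm satisfies either in general: take $\delta=1/2$, $H=\Gamma$, $N=\Gamma^{10}$ and $K=K_0$ in Theorem 2.

That some term linear in $N$ is needed is elementary, since all agents begin uninformed. What matters is its size. Tabular results would suggest a size of about $H^2N$. Corollary 4 shows that it is $H^2\Gamma^{1-o(1)}N$.

### 3.2 Learning with Resets

Now suppose that, before each step, the algorithm may move any agent to any period-state pair that some agent has already visited. This is local simulator access (Yin et al., 2022; Mhammedi et al., 2024).

Algorithm 2 stores one representative of each aggregated state, as in Tsitsiklis and Van Roy (1996) and Ecoffet et al. (2021). It expands all new representatives in parallel and finalizes the policy one period at a time.

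**Theorem 5 (Resets restore the speedup).** *Let $H\ge2$ and $N\ge\Gamma\ge2$. For every MDP with an $\epsilon$-error aggregation, Algorithm 2 runs for $H^2$ steps and returns a policy $\hat\pi$ whose value satisfies*

$$\mathbb E\big[V_1^*(s_1)-V_1^{\hat\pi}(s_1)\big]\le2H^2\epsilon+4H^3\sqrt{\frac{\Gamma\ln(H\Gamma N)}N}.$$

For an exact aggregation, $\tilde O(H^4\Gamma)$ agents therefore come within $H/100$ of the optimum in the duration of $H$ episodes. Without resets, the same team needs $H\Gamma^{1-o(1)}$ episodes in the regime of Corollary 4.

## 4 Infinite-Horizon Concurrent Learning

We now consider a time-homogeneous MDP in which the $N$ agents start from a common state and run for $T$ steps without resets. The MDP is *weakly communicating*: it has a closed set of mutually reachable states, and all other states are transient under every policy. The optimal average reward $\lambda_*$ then does not depend on the initial state.

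**Regret.** With $r_t^p$ the reward of agent $p$ at step $t$, we define

$$\mathrm{Regret}(M,T,N)=\mathbb E\sum_{p=1}^N\sum_{t=1}^T(\lambda_*-r_t^p).$$

**Definition 6** (Dong et al., 2022)**.** An optimal policy has *reward averaging time* at most $\tau$ if, from every state and for every $t$, its expected reward over $t$ steps is within $\tau$ of $t\lambda_*$.

**Aggregated States.** Let $Q_*^\eta$ be the optimal action-value function for discount factor $\eta$. We call $\phi:\mathcal S\times\mathcal A\to[\Gamma]$ *exact* if, for every $\eta\in(0,1)$, the function $Q_*^\eta$ is constant on each block of $\phi$. Chen et al. (2025) require this for one $\eta$ only, so the lower bound below covers their setting.

## 5 Infinite-Horizon Construction and Regret Bound

We repeat $M_\kappa(\tau,1)$ forever, with the period included in the state.

**Theorem 7 (Infinite-horizon lower bound).** *Let $\tau\ge2$ be an integer, and define $\Lambda$ by (3) with $H=\tau$. Suppose $\Lambda\le\tau\le\Gamma/4$ and $\Gamma^{1-\delta}\ge\Lambda$, and let $T_0=\tau\lfloor\Gamma^{1-\delta}/\Lambda\rfloor$. For every $T$ and every concurrent algorithm, there is a weakly communicating MDP $M$ with two actions, an exact aggregation into at most $\Gamma$ aggregated states, and an optimal policy with reward averaging time at most $\tau$, such that*

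$$\mathrm{Regret}(M,T,N)\ge0.49\,N\min\{T,T_0\}.$$

Taking $\tau=\Gamma/4$, $N=\Gamma^{10}$ and $T=T_0$ also rules out the infinite-horizon bounds stated by Chen et al. (2025).

## 6 Discussion

Some upper limit on $N$ is necessary in Theorem 2. With two actions and $N\ge2^H\mathrm{poly}(H,\Gamma)$, one episode of random play suffices to evaluate all greedy policies (Kearns et al., 1999).

Our constants are large, so the lower bounds are asymptotic statements about the worst case. We do not know whether the factor $\Gamma^{o(1)}$ in Corollary 4 can be removed.

## Appendix A. Comparison Table: Existing Work and Present Results

The table gives the number of rounds needed to reach fixed relative accuracy with polynomially many agents.

| Structure | Data collection | Rounds | Source |
|---|---|---|---|
| Tabular | Any policies | $\tilde\Theta(H)$ | Zhang et al. (2022) |
| Linear MDP | One deterministic policy per round | $\Theta(dH)$ | Huang et al. (2022) |
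| Linear MDP | Any policies | $\tilde\Omega(H)$; $O(H)$ under reachability | Huang et al. (2022) |
| Linear values, discounted, infinitely many actions | Batched queries | $\Omega(\log\log d)$ | Johnson et al. (2024) |
| Aggregated states, two actions | Any policies | $H\Gamma^{1-o(1)}$ | Theorem 2, Proposition 3 |
| Aggregated states | Resets | At most $H$ | Theorem 5 |

## Appendix B. Algorithms

**Algorithm 1 (Optimistic updates from one episode).** Let $\iota=\ln(H\Gamma KN)$ and initialize $Q_{1,h}\equiv H$. Write $V_{k,h}(s)=\max_aQ_{k,h}(\phi_h(s,a))$ and $V_{k,H+1}=0$. In episode $k$:

1. All agents act greedily with respect to $Q_k$.
2. Let $N_{k,h}(\gamma)$ be the number of agents that use aggregated state $\gamma$ in period $h$. Let $y_{k,h}(\gamma)$ be the average of $r^p_{k,h}+V_{k,h+1}(s^p_{k,h+1})$ over these agents.
3. If $N_{k,h}(\gamma)=0$, keep the old value. Otherwise set
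$$Q_{k+1,h}(\gamma)=\min\Big\{Q_{k,h}(\gamma),\ y_{k,h}(\gamma)+\epsilon+H\sqrt{\iota/N_{k,h}(\gamma)}\Big\}.$$

**Algorithm 2 (Parallel exploration with resets).** Let $n_0=\lfloor N/\Gamma\rfloor$. For each period $h$, maintain a set $C_h\subseteq[\Gamma]$, initially empty, and values $q_h:C_h\to\mathbb R$.

A state $s$ *offers* the aggregated states $\phi_h(s,a)$, $a\in\mathcal A$. It is *covered* in period $h$ if all of them lie in $C_h$. The current policy is greedy for $q_h$ at covered states, with fixed tie-breaking, and takes a fixed action elsewhere. In round $i=1,\dots,H$:

1. All agents run the current policy from $s_1$ for $i-1$ steps. Let $\mathcal X_i$ be the set of states they reach.
2. For $h=i,\dots,H$, do the following in one step. For each $\gamma\notin C_h$ offered by a state in $\mathcal X_h$, add $\gamma$ to $C_h$ and pick a representative $(s,a)$ with $s\in\mathcal X_h$ and $\phi_h(s,a)=\gamma$. Reset $n_0$ agents to $s$ and have them take action $a$. Let $\mathcal X_{h+1}$ be the set of all successors obtained in this step.
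3. For $h=H,\dots,i$, consider each newly added $\gamma$, with representative $(s,a)$. Set $q_h(\gamma)$ to $r(s,a)$ plus the average of $\max_{a'}q_{h+1}(\phi_{h+1}(s',a'))$ over its $n_0$ successors $s'$. The second term is zero when $h=H$.

Return the final policy $\hat\pi$.

## Appendix C. Proofs for the Finite-Horizon Case

### C.1 Proof of the Main Result: Theorem 2

We use two facts about the construction, proved in Section C.2.

**Lemma 8 (Exact aggregation).** *For every $\kappa$, the aggregation (2) is exact for $M_\kappa(H,J)$ and has at most $2(2Lb)^D$ aggregated states. Moreover, $V_1^*(s_1)=H-Jm$.*

**Lemma 9 (No early reward).** *Let the keys be independent and uniform, and let $K\le J(\lceil n/m\rceil-1)$. Under any concurrent algorithm, the probability that some agent receives a reward in the first $K$ episodes is at most*

$$(nH+2)JKNe^{-L/8}.$$

*Proof of Theorem 2.* Write $\ell=\ln(H\Gamma N)$ and $X=(2L)^{1/\delta}$, so that $\Lambda=X^8$. Since $H,\Gamma\ge2$, we have $L\ge42$. The hypothesis then gives $H,\Gamma\ge84^8$, so $\ell>70$ and $X\ge2L>4200$.

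Take $b=\lceil X\rceil$. Then

$$b+1\le2X,\qquad m\le8X^3,\qquad2Lb\le b^{1+\delta}.\tag{4}$$

Let $D$ be the largest integer with $2(2Lb)^D\le\Gamma$. By maximality and (4),

$$b^{D+1}>(\Gamma/2)^{1/(1+\delta)}\ge\Gamma^{1-\delta}/2.$$

Therefore

$$b^D\ge\frac{\Gamma^{1-\delta}}{4X}\ge\frac{X^7}4\ge2m.$$

In particular $D\ge1$ and $n\ge2m$. Also $D\le\log_2\Gamma\le L/8$, so the maze parameters are admissible.

Take $J=\lfloor H/(2m)\rfloor$. Since $H\ge2m$, we have $J\ge H/(4m)$, and so

$$J(\lceil n/m\rceil-1)\ge\frac H{4m}\cdot\frac n{2m}\ge\frac{H\Gamma^{1-\delta}}{2048X^7}\ge K_0.$$

Apply Lemma 9 to the first $\min\{K,K_0\}$ episodes. Since $n\le\Gamma$, $J\le H/2$ and $K_0\le H\Gamma$, the probability of any reward is at most

$$H^3\Gamma^2Ne^{-L/8}\le e^{3\ell-30\ell/8}<0.01.$$

By averaging, the same bound holds for some fixed $\kappa$. Together with Lemma 8, this gives parts 1 and 2.

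No trajectory earns more than $H-Jm=V_1^*(s_1)$, so every episode has nonnegative realized regret for every agent. Part 3 now follows from parts 1 and 2. ∎

### C.2 Lemmas for the Maze

*Proof of Lemma 8.* At depth $d$, the tuple $(v,c,|w|,a)$ takes $b^d\cdot(2L)^{d-1}\cdot L\cdot2=(2Lb)^d$ values. The number of aggregated states is thus

$$6+\sum_{d=1}^D(2Lb)^d\le2(2Lb)^D.$$

Fix a maze, and let $G(x)$ be the indicator that $x$ is sound. Consider a maze step from a live state $x$ to a state $x'$.

- If the step is audited, then $G(x')=G(x)$ when the current claim is true, and $G(x')=0$ when it is false. This holds under both (A1) and (A2).
- If the step is not audited, then $G(x')=G(x)$. Only (P2) and (P3) need comment. Under (P2), popping a true claim preserves $G$, and popping a false claim leads from an unsound state to $\bot$. Under (P3), the stack is empty, so both states are sound.

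Hence

$$\mathbb E[G(x')]=G(x)\big(1-\rho\,\mathbf 1\{\text{the current claim is false}\}\big).\tag{5}$$

Let $R=H-Jm$, and let $G_j$ be the function $G$ for maze $j$. We show by backward induction that $V_h^*(x)=R\,G_j(x)$ for every maze state $x$ and every period $h$ in window $j$.

If the maze step in period $h$ has outcome $x'$, the optimal continuation value is $R\,G_j(x')$. Inside the window, this is the induction hypothesis. At the end of the window, it holds because $\bot$ has value $0$, while the next entrance (or $\star$, in period $Jm+1$) has value $R$.

For live $x$, it follows that $Q_h^*(x,a)$ is $R$ times the right side of (5). One of the two actions makes a true claim, so $V_h^*(x)=R\,G_j(x)$. The cases $x=\top$ and $x=\bot$ are immediate. This completes the induction and gives $V_1^*(s_1)=R$.

The right side of (5) depends only on $(v,c,|w|,a)$. After period $Jm$, all live states have value zero. Finally, each pair $(s,a)$ with $s\in\{\top,\bot,\star\}$ is alone in its block. The aggregation is therefore exact. ∎

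The proof of Lemma 9 has three steps. Agents almost never time out. Barring timeouts, they almost never pass a node before a claim on it has been checked. Barring both events, the nodes are passed one at a time.

**Lemma 10 (Timeouts are rare).** *Fix the keys, an agent, an episode and a window. Under any algorithm, even one that knows the keys, the agent times out with probability at most $2e^{-L/8}$.*

*Proof.* For $t\in[m]$, let $\xi_t\sim\mathrm{Bernoulli}(\rho)$ be the audit coin in period $t$ of the window, drawn whether or not the agent is live. Let $z_t$ indicate that the agent is live and makes a false claim in that period. Set

$$U=\sum_t\xi_t,\qquad W=\sum_tz_t,\qquad B=\sum_tz_t\xi_t.$$

Suppose the agent times out. It then started at the entrance and remained live throughout the window.

An audited false claim either leads to $\bot$ at once, or stays on the stack until it is checked and leads to $\bot$. All such claims must therefore still be on the stack, which gives $B\le D$.

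Divide the $m$ steps into *attempts*, each ending when the word is erased.

- There are $U$ attempts that end in an audit, and at most one unfinished attempt. Each has at most $L$ steps.
- At most $b(U+1)$ attempts end in a pass. Indeed, the agent passes at most $b$ nodes of depth one, and each use of (A1) allows at most $b$ passes among the children of the audited node. Each such attempt has $L$ steps.
- Every other attempt has $L$ steps, more than $L/4$ of which make false claims. Together these attempts have at most $4W$ steps.

Thus

$$m\le(b+1)L(U+1)+4W.$$

If $U<8L$, the first term is at most $m/2$ by (1). Then $W\ge m/8$, so $\rho W\ge L/2$. A timeout therefore implies

$$U\ge8L\qquad\text{or}\qquad\rho W/2-B\ge L/4-D\ge L/8.$$

The variable $U$ is binomial with mean $4L$. By the Chernoff bound, the first event has probability at most $e^{-4L/3}$.

For the second event, note that $\xi_t$ is independent of $z_t$ and of the past. Conditionally on these,

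$$\mathbb E\big[e^{-z_t\xi_t}\big]=1-\rho(1-e^{-1})z_t\le e^{-\rho z_t/2}.$$

Hence $\mathbb E[e^{\rho W/2-B}]\le1$, and Markov's inequality bounds the probability of the second event by $e^{-L/8}$. ∎

Now number the steps of the first $K$ episodes as $1,\dots,T$, where $T=HK$. For a node $u$ in one of the $J$ mazes, define:

- $\sigma(u)$, the first step at which some agent passes $u$;
- $\chi(u)$, the first step at which a claim on $u$ is checked under (A2) or (P2).

Let $\zeta$ be the first step at which some agent times out. Each of these times is $\infty$ if the event does not occur by step $T$. We say that $u$ is *guessed* if $\sigma(u)\le\min\{\chi(u),\zeta,T\}$.

**Lemma 11 (Guesses are rare).** *For independent uniform keys, each node is guessed with probability at most $NTe^{-L/8}$.*

*Proof.* Fix a node $u$. Condition on all other keys, all audit coins and the algorithm's random seed.

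Run the algorithm in a modified environment in which every word submitted at $u$ fails and every claim on $u$ is treated as false. This run does not depend on $\kappa_u$. It therefore submits a fixed list of at most $NT$ words at $u$.

The real environment uses $\kappa_u$ only to judge submissions at $u$, to check claims on $u$, and to resolve timeouts. The two runs thus agree at every step before $t^*=\min\{\sigma(u),\chi(u),\zeta\}$. When $t^*\le T$, they also choose the same actions at step $t^*$.

If $u$ is guessed, then $t^*=\sigma(u)$, so some word on the fixed list is within distance $L/4$ of $\kappa_u$. By Hoeffding's inequality, each fixed word has this property with probability at most $e^{-L/8}$. A union bound completes the proof. ∎

List the nodes as $u_1,\dots,u_{Jn}$, maze by maze, in post-order. That is, siblings appear from left to right, and each node that is not a leaf comes directly after its last child.

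**Lemma 12 (Nodes are passed in order).** *Suppose that $\zeta=\infty$ and no node is guessed. If $\sigma(u_{i+1})\le T$, then $\sigma(u_i)<\sigma(u_{i+1})$.*

*Proof.* Since $u_{i+1}$ is not guessed, $\chi(u_{i+1})<\sigma(u_{i+1})$. It remains to show that $\sigma(u_i)\le\chi(u_{i+1})$. There are three cases.

- If $u_{i+1}$ is not a leaf, then $u_i$ is its last child. A claim on $u_{i+1}$ is checked only under (P2), at a step when $u_i$ is passed.
- If $u_{i+1}$ is a leaf other than the first leaf of its maze, it has the form $(y,e,1,\dots,1)$ with $e\ge2$. Here the prefix $y$ and the run of ones may be empty. Then $u_i=(y,e-1)$. A claim on $u_{i+1}$ is checked only for an agent at that leaf, and the subtree of $(y,e)$ can be entered only by passing $u_i$.
- If $u_{i+1}$ is the first leaf of maze $j\ge2$, then $u_i$ is the node $(b)$ of maze $j-1$. Without timeouts, an agent can be live in window $j$ only after passing $u_i$. ∎

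*Proof of Lemma 9.* By Lemmas 10 and 11, the probability of any timeout or guess is at most

$$2JKNe^{-L/8}+Jn\cdot NHKe^{-L/8},$$

which is the stated bound.

Suppose that neither occurs, and that some agent receives a reward. That agent must have passed $u_{Jn}$. By Lemma 12,

$$\sigma(u_1)<\sigma(u_2)<\dots<\sigma(u_{Jn})\le T.$$

The $n$ distinct times belonging to maze $j$ all lie in window $j$, which has $m$ steps per episode. From the first of these times to the last, the episode index therefore increases by at least $\lceil n/m\rceil-1$.

Summing over the $J$ mazes, $\sigma(u_{Jn})$ lies in an episode with index at least $1+J(\lceil n/m\rceil-1)>K$. This contradicts $\sigma(u_{Jn})\le T$. ∎

### C.3 Proofs of Proposition 3, Corollary 4 and Theorem 5

*Proof of Proposition 3.* Fix $(k,h,\gamma)$, and condition on the history up to and including the actions in period $h$ of episode $k$. Suppose $N_{k,h}(\gamma)\ge1$, and consider the agents that use $\gamma$.

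By Hoeffding's inequality, their average of $r+V^*_{h+1}(s')$ is at least their average of $Q_h^*(s,a)$ minus $H\sqrt{\iota/N_{k,h}(\gamma)}$, except with probability $e^{-2\iota}$. These bounds hold for all $(k,h,\gamma)$ except with probability at most $1/(HKN)$. The exceptional event contributes at most $1$ to the regret.

Outside that event, induction on $k$ and Definition 1 give $Q_{k,h}(\phi_h(s,a))\ge Q_h^*(s,a)$ for all $k,h,s,a$. In particular, $V_1^*(s_1)\le V_{k,1}(s_1)$.

Since actions are greedy, telescoping along each trajectory gives

$$\sum_{p=1}^N\Big(V_{k,1}(s_1)-\sum_hr^p_{k,h}\Big)=\sum_{h,\gamma}N_{k,h}(\gamma)\big(Q_{k,h}(\gamma)-y_{k,h}(\gamma)\big).$$

By the update rule and the Cauchy–Schwarz inequality, the right side is at most

$$N\sum_{h,\gamma}\big(Q_{k,h}(\gamma)-Q_{k+1,h}(\gamma)\big)+\epsilon HN+H^2\sqrt{\Gamma N\iota}.$$

Each of the $H\Gamma$ entries is nonincreasing in $k$ and stays in $[0,H]$. Summing over $k$ proves the bound. ∎

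*Proof of Corollary 4.* Let $\mu=\min\{H,\Gamma\}$ and $\delta=\sqrt{\ln(2L)/\ln\mu}$. Then $\delta\to0$ and $\Lambda=\mu^{8\delta}$. Once $\delta\le1/9$, Theorem 2 applies with $K_0\ge\lfloor H\Gamma^{1-9\delta}\rfloor$, which gives the lower bound.

For the upper bound, Proposition 3 gives per-agent regret at most $H^2\Gamma+H^2\sqrt\Gamma+1\le3H^2\Gamma$. The bound $HK$ is trivial. ∎

*Proof of Theorem 5.* Each round takes $H$ steps and uses at most $N$ agents per step. Step 3 is well defined because step 2 covers every sampled successor up to period $H$. Let $\iota=\ln(H\Gamma N)$.

*Accuracy of stored values.* Each pair $(h,\gamma)$ is stored at most once, and its $n_0$ successors are drawn after its representative is chosen. By Hoeffding's inequality, all the corresponding averages of $V^*_{h+1}$ are within $H\sqrt{\iota/n_0}$ of their means, except with probability $2H\Gamma e^{-2\iota}$.

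Outside this exceptional event, backward induction and Definition 1 give

$$|q_h(\phi_h(s,a))-Q_h^*(s,a)|\le(H-h+1)\big(\epsilon+H\sqrt{\iota/n_0}\big)$$

whenever $\phi_h(s,a)\in C_h$. At a covered state, the action $a$ chosen by $\hat\pi$ therefore satisfies

$$V_h^*(s)-Q_h^*(s,a)\le2H\big(\epsilon+H\sqrt{\iota/n_0}\big).$$

*Coverage.* Round $i$ changes nothing in periods before $i$. The policy used in its first step thus agrees with $\hat\pi$ in those periods. Given the earlier rounds, the $N$ states reached there are independent draws from the period-$i$ state distribution of $\hat\pi$.

Add one more independent draw. If it is not covered at the end of the algorithm, it offers an aggregated state that none of the other $N$ draws offers. At most $\Gamma$ of the $N+1$ draws can have this property. By exchangeability, the extra draw is uncovered with probability at most $\Gamma/(N+1)$.

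*Conclusion.* The suboptimality of $\hat\pi$ is $\sum_h\mathbb E^{\hat\pi}[V_h^*(s_h)-Q_h^*(s_h,a_h)]$. Each term is at most $H$, and so is the whole sum. Its expectation is therefore at most

$$2H^2\epsilon+2H^3\sqrt{\iota/n_0}+\frac{H^2\Gamma}{N}+2H^2\Gamma e^{-2\iota}.$$

Since $n_0\ge N/(2\Gamma)$, $N\ge\Gamma$, $H\ge2$ and $\iota\ge1$, the last three terms sum to at most $4H^3\sqrt{\Gamma\iota/N}$. ∎

## Appendix D. Proofs for the Infinite-Horizon Case

*Proof of Theorem 7.* Define $X$ and $b$ as in Section C.1, with $H=\tau$. As there, $X>4200$ and (4) holds.

Let $D$ be the largest integer with $4m(2Lb)^D\le\Gamma$. Then $D\le L/8$ and

$$b^D\ge\frac{\Gamma^{1-\delta}}{4mb}\ge\frac{\Gamma^{1-\delta}}{64X^4}\ge2m.$$

Hence $D\ge1$ and

$$\lceil n/m\rceil-1\ge\frac n{2m}\ge\frac{\Gamma^{1-\delta}}{1024X^7}\ge\frac{T_0}\tau.\tag{6}$$

The MDP has states $(h,s)$, where $h\in[\tau]$ and $s$ is a state of $M_\kappa(\tau,1)$. It follows the rewards and transitions of $M_\kappa(\tau,1)$, except that every state with $h=\tau$ leads back to $(1,s_1)$. We call each such block of $\tau$ steps a *cycle*.

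*Weak communication.* Every trajectory reaches $(1,s_1)$ within $\tau$ steps. The states reachable from $(1,s_1)$ thus form a closed set of mutually reachable states. All other states are transient under every policy.

*Reward averaging time.* A full cycle earns at most $\tau-m$. The policy that always makes true claims earns exactly this amount, so it is optimal and $\lambda_*=1-m/\tau\ge1/2$.

Under this policy, compare the reward with $\lambda_*$ times the elapsed time. The difference is zero over a full cycle. It lies in $[-(\tau-m),m]$ over an initial partial cycle from any state, and in $[-m,0]$ over a final partial cycle. The reward averaging time is therefore at most $\tau$.

*Aggregation.* For $h\le m$, map $((h,s),a)$ to $(h,\phi_h(s,a))$. For $h>m$, map it to $(h,\mathbf 1\{s=\star\})$. This uses at most $2m(2Lb)^D+2\tau\le\Gamma$ aggregated states.

Every cycle restarts from the same state, and a maze state can earn reward only in periods $m+1,\dots,\tau$. For $h\le m$ and $s\ne\star$, it follows that

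$$Q_*^\eta((h,s),a)=\frac{Q_h^*(s,a)}{\tau-m}\sum_{i=m+1}^\tau\eta^{i-h}+\eta^{\tau-h+1}\max_{a'}Q_*^\eta((1,s_1),a').$$

In all other cases, $Q_*^\eta$ depends only on $h$ and on whether $s=\star$. By Lemma 8, the aggregation is exact for every $\eta$.

*Regret.* Cycles are episodes of $M_\kappa(\tau,1)$. By (6), Lemma 9 applies to the first $T_0/\tau$ cycles, with the algorithm extended arbitrarily if $T<T_0$. As in Section C.1, some fixed $\kappa$ then gives no reward in the first $T_0$ steps with probability at least $0.99$.

Over any $t$ steps that begin at the start of a cycle, an agent earns at most $t\lambda_*$. Realized regret is thus nonnegative both over the first $\min\{T,T_0\}$ steps and over any remaining steps. We conclude that

$$\mathrm{Regret}(M,T,N)\ge0.99\,\lambda_*N\min\{T,T_0\}\ge0.49\,N\min\{T,T_0\}.\qquad∎$$
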